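# HOW MANY EXAMPLES DOES A TYPICAL DEEP NET REQUIRE?

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We ask how many random examples are needed to learn a deep feedforward net whose weights are themselves random. The net has $n\ge k$ Gaussian inputs, $L$ hidden layers of $k$ units, and $W$ independent Gaussian weights. For tanh units with gain above one, the answer is about $WL$ rather than $W$. Order $WL/\epsilon$ examples suffice for error $\epsilon$. Conversely, if $\ln k\ll L\le k^{1/7}$, no algorithm does better than chance with $o(WL/\log k)$ examples. When the first layer holds most of the weights we locate the transition exactly: the error drops from $1/2$ to $0$ at $\lambda WL/\ln 2$ examples, where $\lambda$ is an explicit Lyapunov exponent. For threshold units with a wide input the drop occurs at $W\log_2 k$, once the depth exceeds $\log_2\ln k$ by a growing amount. Thus the logarithm in the Baum-Haussler bound is needed for typical deep threshold nets, and their conjectured bound for sigmoids fails by a polynomial factor for typical deep sigmoid nets.

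## INTRODUCTION

Anyone who trains a network must decide whether the data at hand can support it. The classical advice, due to Widrow [wid87], is to collect about ten examples per weight.

Baum and Haussler [bh89] gave this rule a foundation. They proved that $O(\frac W\epsilon\log\frac N\epsilon)$ examples suffice for a threshold net with $W$ weights and $N$ nodes. They closed by suggesting that the logarithm may be absent in natural problems and that sigmoid nets obey similar bounds. They left the effect of depth open.

The worst case is now fairly well understood. The VC dimension of threshold nets can reach order $W\log N$ [maa94], [sak93]. For real valued units it can reach order $WL$ at depth $L$, and hence order $W^2$ [ks97], [bmm98], [bhlm19]. For sigmoids it is $O(W^2N^2)$ [km97]. These lower bounds use weights built by hand to store and extract bits. The hard distributions in the theory of individual learning curves are also built for the purpose [bhmst23]. One could therefore still hope that counting weights gives the right answer for all but contrived nets.

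Work on typical nets supports this hope. For a fixed regular net, the information in the $m$th label is asymptotically $W/m$ [ama93]. Learning curves for random targets have been found for a fixed number of hidden units [ambkmz18] and, by the replica method, for fixed depth [ckz23]. Upper bounds nearly linear in $W$ hold for certain random ReLU targets [jv22]. Random deep threshold nets are hard to learn by statistical queries [dgkp20], but that limits computation rather than sample size. The closest precedent for our results is the replica analysis of parity machines, which memorize for a long time before they generalize [hmm92], [opp94]. We know of no earlier lower bound growing faster than $W$ for nets with independent Gaussian weights.

We show that the hope fails for deep nets. Let the inputs be standard Gaussian, and draw each weight from $N(0,g^2/\text{fan-in})$ with $g>1$. The learner knows all of this and has unlimited computing time.

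1. **Sigmoid nets.** If $n\ge k$ and $\ln k\ll L\le k^{1/7}$, the sample size needed lies between order $WL/\log k$ and order $WL$ (Theorem 2, Corollary 13). This includes nets whose layers all have the same width.
2. **Sigmoid nets with a wide input.** If $n\gg kL$ and $\ln k\ll L\le k^{O(1)}$, there is a sharp transition at $\lambda WL/\ln2$ (Theorem 12). For any $\eta>0$, suitable shapes make this exceed $W^{2-\eta}$.
3. **Threshold nets with a wide input.** If $n\gg k^2$, $L\le k$ and $L-\log_2\ln k\to\infty$, there is a sharp transition at $W\log_2k$ (Theorem 14). For $L=k^{o(1)}$ this is asymptotic to $W\log_2N$. If instead $L-\log_2\ln k\to-\infty$, then $o(W\log k)$ examples suffice (Theorem 3).

It is known that random nets amplify small perturbations [scs88], [dm88], [plrsg16]. This shows only that nearby weight vectors give different functions. A lower bound must also exclude agreement between distant weight vectors, down to probabilities near $e^{-WL}$. We show that if two nets agree better than chance, the local Fourier frequencies of one must line up with subspaces determined by the other. Once we condition on the activity produced by a few inputs, these frequencies become polynomials of low degree in the remaining randomness, and Bézout's theorem applies.

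## DEFINITIONS

Logarithms written $\log$ have base 2. A *random net* computes

$$z^1=Ax,\qquad z^{j+1}=B_j\,\sigma(z^j)\quad(1\le j\le L),\qquad f(x)=\operatorname{sgn}z^{L+1}.$$

Here $A$ is $k\times n$, $B_L$ is $1\times k$, and the other $B_j$ are $k\times k$. All entries are independent centered Gaussians, of variance $g^2/n$ in $A$ and $g^2/k$ elsewhere. Thus $W=nk+(L-1)k^2+k$. A *sigmoid net* has $\sigma=\tanh$, and a *threshold net* has $\sigma=\operatorname{sgn}$. Examples are independent pairs $(x_i,Y_i)$ with $x_i\sim N(0,I_n)$ and $Y_i=f(x_i)$. The *error* of a hypothesis is its probability of disagreeing with $f$ on a fresh input.

We fix $g>1$ and let $k\to\infty$, with $n\ge k$ and $L$ depending on $k$. We write $a\ll b$ for $a/b\to0$. For sigmoid nets we always assume $\ln k\ll L\le k^{O(1)}$, so fixed powers of $k$ and $L$ are $e^{o(L)}$. Constants $c,C>0$ may depend on $g$. *Whp* means with probability $1-o(1)$, and *negligible* means $e^{-\Omega(k^{1/3})}$.

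The letters $\xi,\zeta$ denote standard Gaussian vectors in $\mathbb R^k$, and $P_V$ is orthogonal projection on $V$. For a matrix $E$, $\operatorname{vol}E=\det(E^TE)^{1/2}$. We use standard Gaussian concentration freely [ver18]. In particular, whp all weight matrices have norm at most $3g$. Also whp, $A$ and any $k$ specified $B_j$ have least singular value at least $k^{-3}$.

**The exponent.** Let $\sigma=\tanh$, let $Z$ be standard normal, and put $Q(v)=g^2\,\mathbb E\,\sigma(\sqrt vZ)^2$. The function $Q$ increases, and $Q(v)/v$ decreases strictly from $g^2$ to $0$. So $Q$ has a unique positive fixed point $q$, which attracts every $v>0$. Define

$$\chi=g^2\,\mathbb E\,\sigma'(\sqrt qZ)^2,\qquad \lambda=\tfrac12\ln\chi,\qquad \Lambda=\lambda L .$$

This is the $\chi$ of [plrsg16]. Let $\alpha_j(v)$ be the squared coefficients of $\sigma(\sqrt vZ)$ in the orthonormal Hermite basis, normalized to sum to one. They vanish for even $j$, and infinitely many are positive. Hence $\chi=\sum_j j\alpha_j(q)>1$.

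Call $z$ *full* if $|\sigma(z)|^2\ge ck$, and *ordinary* if also $\|z\|_\infty\le\ln k$. Given $z^j$, the coordinates of $z^{j+1}$ are independent $N(0,v)$ with $v=g^2|\sigma(z^j)|^2/k$. By Hoeffding's inequality, $v$ follows the map $Q$ to any fixed accuracy, except with negligible probability. So from a full start, $v$ stays in a compact subset of $(0,\infty)$, and it is within any fixed distance of $q$ after $O(1)$ layers. For a random input, all hidden $z^j$ are ordinary except with probability $k^{-\omega(1)}$.

We write $h_\ell$ for the output as a function of $z^\ell$, and $h=h_1$. We put $D_j=\operatorname{diag}\sigma'(z^j)$. The Jacobian from layer $i$ to layer $j$ is $J_{ij}=B_{j-1}D_{j-1}\cdots B_iD_i$.

**Entropy.** Following [hks94], let $H(m)$ be the entropy in bits of $Y_1,\dots,Y_m$ given the inputs, and let $I_m=H(m+1)-H(m)$. Then $I_m=\mathbb E H_2(p)$, where $H_2$ is binary entropy and $p$ is the posterior probability that the next label is $+1$. By exchangeability $I_m$ is nonincreasing. The *Gibbs algorithm* draws a random net conditioned on fitting all the examples. Its expected error is $\mathbb E\,2p(1-p)$, and the least possible expected error is $e_m=\mathbb E\min(p,1-p)$. Since $H_2$ is concave and $H_2(p)\ge4p(1-p)$,

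$$\text{expected Gibbs error}\le \frac{I_m}2\le \frac{H(m)}{2m},\qquad H_2(e_m)\ge I_m. \tag{1}$$

## SAMPLE SIZES SUFFICIENT FOR VALID GENERALIZATION

**Lemma 1:** Fix $\eta>0$ and a full vector $z^\ell$ in a sigmoid net. Whp the output is unchanged when arbitrary vectors of norm at most $e^{-\lambda(L-j)-\eta L}$ are added to $z^j$, for all $j\ge\ell$ at once.

*Proof:* Push a basis vector forward by the Jacobians, and call its image $\Delta$. Given the preceding layer, the pairs $(z_a,\Delta_a)$ are independent centered Gaussian pairs. Let $v,v'$ be their variances and $\rho$ their correlation. Then

$$\mathbb E\,\sigma'(z_a)^2\Delta_a^2=v'\,\mathbb E\,\sigma'(z_a)^2\left(1-\rho^2+\rho^2z_a^2/v\right)\le v'\,\mathbb E\,\sigma'(z_a)^2,$$

because $\sigma'^2$ decreases in $|z|$. By Bernstein's inequality, after $O(1)$ layers $v'$ grows by at most $\chi+\epsilon$ per layer, except with negligible probability. Here $\epsilon>0$ is arbitrary. A union bound gives, whp, $\|J_{ij}\|\le Ke^{\lambda(j-i)}$ for all $\ell\le i\le j$, with $K=e^{o(L)}$.

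Put $\gamma_j=e^{-\lambda(L-j)-\eta L}$. We claim that $z^j$ moves by at most $2(L+1)K\gamma_j$. If this holds below layer $j$, the Taylor remainder entering each layer $i\le j$ is $O(L^2K^2\gamma_i^2)\le\gamma_i$. Propagating the remainders and the added vectors by $J_{ij}$ gives the claim at $j$. So $z^{L+1}$ moves by at most $e^{-\eta L/2}$, while $|z^{L+1}|\ge1/k$ whp. ∎

We now describe the net by noisy weights, as in [hv93], [jv22]. Let $\hat\theta$ be a noisy copy of the weight vector $\theta$, and let $\beta$ be the probability that the two nets disagree on a random input. Then

$$H(m)\le I(\theta;\hat\theta)+mH_2(\beta). \tag{2}$$

Adding to a weight $\gamma$ times an independent copy of itself contributes $\frac12\log(1+\gamma^{-2})$ to the mutual information.

**Theorem 2:** For sigmoid nets, $H(m)\le(1+o(1))M^*+o(m)$, where

$$M^*=\frac{\lambda}{\ln2}\left(nkL+\frac{k^2L^2}2\right).$$

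For fixed $\epsilon>0$ and large $k$, the Gibbs algorithm has expected error below $\epsilon$ once $m\ge\lambda WL/\epsilon$.

*Proof:* Use $\gamma=e^{-\lambda(L-j)-2\eta L}$ for the weights entering layer $j$. Whp the noise adds a vector of norm $O(\gamma\sqrt k)$ to $z^j$, so $\beta=o(1)$ by Lemma 1. Apply (2), let $\eta\to0$, and use (1). ∎

**Theorem 3:** For threshold nets:

(a) If $n\gg k^2$, $L\le k$ and $M=\lfloor nk\log k\rfloor$, then $H(2M)\le(1+o(1))M$.

(b) For all sizes and all $0<\beta\le1/2$, $H(m)\le W(2^L\log(4/\beta)+1)+mH_2(\beta)$. Hence $O(2^LW)$ examples suffice for any fixed error.

*Proof:* (a) A unit of fan-in $s\le m$ induces at most $(em/s)^s$ dichotomies on $m$ points. The net induces at most the product of these counts [bh89, Theorem 1]. So $H(2M)\le nk\log(2eM/n)+k^2L\log(2eM)=(1+o(1))M$.

(b) Use the same $\gamma\le1$ for all weights. A random unit separates two sign vectors at relative Hamming distance $u$ with probability

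$$\varphi(u)=\tfrac2\pi\arcsin\sqrt u\le\sqrt u. \tag{3}$$

The noise changes a unit's response to a fixed vector with probability at most $\gamma$. So the expected fraction $u_j$ of changed units in layer $j$ satisfies $u_1\le\gamma$ and $u_{j+1}\le\sqrt{u_j}+\gamma$. By induction $u_j\le4\gamma^{2^{1-j}}$. Take $\gamma=(\beta/4)^{2^L}$ in (2). ∎

## SAMPLE SIZES NECESSARY FOR VALID GENERALIZATION

The following criterion combines the conditional second moment method of [rxz19] with the monotonicity of information, used similarly in [nz21].

**Lemma 4:** Let $f'$ be obtained from $f$ by redrawing a specified set of weights, and let $M\to\infty$. Suppose that for every $\eta>0$ there are an event $\mathcal T$ not involving the redrawn weights and a set $\mathcal G$ of nets, both of probability $1-o(1)$, such that for large $k$

$$\Pr[\mathcal T,\ f'\in\mathcal G,\ f'(x_i)=f(x_i)\text{ for all }i\le M]\le2^{-(1-\eta)M}.$$

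Then for fixed $\eta>0$ and $m\le(1-\eta)M$, the error of every algorithm tends to $1/2$ in probability. If also $H(2M)\le(1+o(1))M$, the Gibbs error tends to $0$ in probability for $m\ge(1+\eta)M$.

*Proof:* Let $P(y)$ be the probability of the label vector $y$, given the inputs and the weights not redrawn. Let $P_0(y)\le P(y)$ be the part contributed by $\mathcal G$. Since $\mathbb E[P_0(Y)/P(Y)]=\Pr[\mathcal G]$, whp $P(Y)\le2P_0(Y)$. By Markov's inequality, whp $P_0(Y)\le2^{-(1-2\eta)M}$. As $\eta$ is arbitrary,

$$H(M)\ge-\mathbb E\log P(Y)\ge(1-o(1))M.$$

For $m\le(1-\eta)M$, the inequality $H(M)\le m+(M-m)I_m$ gives $I_m\to1$. So $e_m\to1/2$ by (1). Suppose the error of some algorithm did not tend to $1/2$ in probability. We could then spend $\sqrt M$ further examples deciding whether to negate its output, and keep the expected error bounded below $1/2$ along a subsequence. This is a contradiction.

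Finally, for $(1+\eta)M\le m\le2M$ we have $\eta M I_m\le H(2M)-H(M)=o(M)$. Larger $m$ follow by monotonicity. ∎

### Local frequencies of sigmoid nets

**Lemma 5:** Start two full vectors $z,z'$ at a layer $\ell=o(L)$, and let $\rho_j$ be the cosine between $\sigma(z^j)$ and $\sigma(z'^j)$. Fix $\eta>0$. Except with negligible probability:

(a) if $1-\rho_\ell^2\ge e^{-2(1-\eta)\Lambda}$, then $|\rho_L|=O(k^{-1/3})$;

(b) if $|\rho_\ell|=O(k^{-1/3})$, the same holds at every later layer.

*Proof:* At the next layer the pairs $(z_a,z_a')$ are independent Gaussian pairs, with variances $v,v'$ and correlation $\rho$. Put $u=1-\rho^2$ and $X_a=\sigma(z'_a)-\mathbb E[\sigma(z'_a)\mid z_a]$. The Hermite expansion gives

$$\frac{\mathbb EX_a^2}{\mathbb E\,\sigma(z_a')^2}=\Phi_{v'}(u):=\sum_j\alpha_j(v')\left(1-(1-u)^j\right)\ge u .$$

Given $z$, the $X_a$ are independent, centered and subgaussian with parameter $O(\sqrt u)$. Fix $\epsilon>0$. Except with probability $e^{-\Omega(k)}$, both $|X|^2$ and $|\sigma(z')|^2$ are within a factor $1\pm\epsilon$ of their means. With the same exception, the projection of $X$ on the span of $\sigma(z)$ and $\mathbb E[\sigma(z')\mid z]$ has squared norm at most $\epsilon ku$. Hence the new value of $u$ is at least $(1-O(\epsilon))\Phi_{v'}(u)$.

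As $v'\to q$, $\Phi_{v'}(u)/u\to\Phi_q(u)/u$ uniformly. The limit decreases from $\chi$ at $u=0$ and exceeds $1$ for $u<1$. So $u$ grows by a factor of at least $\chi^{1-\eta/2}$ per layer until it reaches a constant. It reaches $3/4$ after $O(1)$ more layers. In case (a) this takes at most $(1-\eta/2)L+O(1)$ layers.

For $|\rho|\le1/2$, the correlation of $\sigma(z_a)$ and $\sigma(z_a')$ has size at most $\sum_j\sqrt{\alpha_j(v)\alpha_j(v')}\,|\rho|^j\le(1-c)|\rho|$. By Hoeffding's inequality the new cosine has size at most $(1-c)|\rho|+k^{-1/3}$, except with negligible probability. This gives (b), and it gives (a) after $O(\ln k)$ more layers. ∎

Put $w=e^{-\Lambda/2}$ and let $\phi$ be the density of $w\zeta$. For $y\in\mathbb R^k$, the function $u\mapsto h_\ell(y+u)\sqrt{\phi(u)}$ has $L^2$ norm one. Let $\nu_y$ be the probability measure whose density is the squared modulus of its unitary Fourier transform. Besides $y$, it depends only on $B_\ell,\dots,B_L$. For a random vector $\Delta$ independent of $\zeta$,

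$$\left|\,\mathbb E_\zeta\big(\mathbb E_\Delta h_\ell(y+w\zeta+\Delta)\big)^2-\int|\mathbb Ee^{ib\cdot\Delta}|^2\,d\nu_y(b)\right|\le \frac{\mathbb E|\Delta|}w. \tag{4}$$

This follows from Plancherel's theorem, because translating $\sqrt\phi$ by $\Delta$ moves it by at most $|\Delta|/2w$ in $L^2$.

**Lemma 6:** Let $\ell=o(L)$, and let $y=z^\ell$ for a random input. Suppose $r=1$ or $rL\le k^{0.29}$. For fixed $0<\eta<1/4$,

$$\mathbb E\sup_{\dim U<r}\nu_y\left\{b:\ |b|>e^{(1+\eta)\Lambda}\ \text{ or }\ \operatorname{dist}(b,U)<e^{(1-\eta)\Lambda}\right\}\to0 .$$

*Proof:* Whp $y'=y+w\zeta$ is ordinary. Take $\Delta=e^{-(1+\eta/2)\Lambda}\xi$ in (4). The first term tends to $1$ by Lemma 1, so $|b|\le e^{(1+\eta)\Lambda}$ whp.

Let $\mathcal N$ be an $e^{-\Lambda}$-net of the unit sphere in the first $r$ coordinates. It has $e^{O(rL)}$ elements, or two if $r=1$. Put $T=\lfloor k^{0.3}\rfloor$ and $\beta=e^{-(1-\eta/2)\Lambda}$. For $e\in\mathcal N$ consider the points $y'+i\beta e$, $1\le i\le T$.

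The images of two such points under $\sigma$ differ by at least $\beta k^{-C}$ in one coordinate. They share another coordinate of size at least $c$. So the sine of their angle is at least $\beta k^{-C}$. By Lemma 5(a) and a union bound, whp all these pairs, for all $e$, have cosine $O(k^{-1/3})$ at layer $L$.

For each $e$, the $T$ final values $z^{L+1}$ are then conditionally Gaussian, with correlation matrix $I+o(1)$ in operator norm. After standardizing, their density is at most $e^{o(T)}$ times that of independent centered Gaussians. Thus the mean of their signs exceeds a fixed $\epsilon$ in size with probability $e^{-\Omega(T)}$. Since $|\mathcal N|=e^{o(T)}$, whp all these means are $o(1)$.

Now apply (4) with $\Delta=i\beta e$ and $i$ uniform. We have $|\mathbb E e^{ib\cdot\Delta}|^2\ge1/4$ when $|b\cdot e|\le1/\beta T$. So

$$\mathbb E\max_{e\in\mathcal N}\nu_y\{|b\cdot e|\le1/\beta T\}\to0.$$

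Every $U$ of dimension less than $r$ is orthogonal to some unit vector in the first $r$ coordinates. Approximating this vector in $\mathcal N$ finishes the proof. ∎

A *field* $V$ assigns a subspace $V(z)\subseteq\mathbb R^k$ to each $z$, and is constant on the cubes of a fixed grid of side $e^{-\Lambda/4}$. Given $\delta\le e^{-3\Lambda/4}$, put

$$\mu_V(z)=\mathbb E_\xi\,h(z+\delta P_{V(z)}\xi).$$

Let $z=Ax$, with the singular values of $A$ in $[k^{-3},3g]$. Uniformly in $V$,

$$z+\delta P_{V(z)}\xi\ \text{ and }\ z\ \text{ have laws at total variation distance }o(1). \tag{5}$$

Indeed, given $\xi$ the map is a translation on each cube. Whp it keeps $z$ in its cube and changes the Gaussian density by a factor $1+o(1)$.

**Lemma 7:** There is $\kappa_0>0$ with the following property. Let $2\le\ell\le\kappa_0L/\ln k$. Draw an input, put $z=z^1$ and $y=z^\ell$, draw $b\sim\nu_y$, and set $\omega=J_{1\ell}^Tb$. Whp the weights are such that, uniformly over all fields,

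$$\mathbb E\,\mu_V(z)^2=\mathbb E\exp\left(-\delta^2|P_{V(z)}\omega|^2\right)+o(1).$$

*Proof:* Call $z$ *stable* if $h_\ell$ is constant within distance $e^{-1.1\Lambda}$ of its image at layer $\ell$. Fix weights obeying our singular value bounds, for which all but $o(1)$ of the inputs are stable and have ordinary trajectories. By Lemma 1 and Markov's inequality, this holds whp.

The map $\Psi:z^1\mapsto z^\ell$ is injective. Near an ordinary trajectory, the first two derivatives of $\Psi$ and $\Psi^{-1}$ are at most $k^{C\ell}$. So is the gradient of the log density of $y$. Choose $\kappa_0$ so that $k^{C\ell}\le e^{\Lambda/100}$.

Then whp $z^+=\Psi^{-1}(y+w\zeta)$ exists, satisfies $|z^+-z|\le e^{-0.48\Lambda}$, and lies in the cube of $z$. Its law is within $o(1)$ of that of $z$. With $P=P_{V(z)}$, Taylor's theorem gives, whp,

$$\Psi(z^++\delta P\xi)=y+w\zeta+\delta J_{1\ell}P\xi+O(e^{-1.2\Lambda}).$$

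By (5), the point $z^++\delta P\xi$ is stable whp, so the remainder does not affect the output. None of these bounds depends on $V$. Apply (4) with $\Delta=\delta J_{1\ell}P\xi$. ∎

### Sigmoid nets with layers of equal width

We first show that a typical net varies comparatively slowly in half of the directions. The volume computation is of the kind used for Gaussian matrix products in [new86].

**Lemma 8:** There is $0<c_0<1/4$ such that, for $\delta=e^{-(1-c_0)\Lambda}$, whp the net has a field $V$ with $\dim V(z)\ge k/2$ and

$$\Pr_{z,\xi}[h(z+\delta P_{V(z)}\xi)\ne h(z)]=o(1).$$

*Proof:* Let $j=\lfloor k/2\rfloor$ and let $E$ be a $k\times j$ standard Gaussian matrix. Follow the volume of $D_iJ_{1i}E$ as $i$ increases.

At each step, choose $j-1$ orthonormal vectors in its column space that are orthogonal to $\sigma(z^i)$. Call their matrix $O$. Then $B_iO$ is Gaussian and independent of $D=D_{i+1}$. The Cauchy-Binet formula and Maclaurin's inequality give

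$$\mathbb E\left[\operatorname{vol}(DB_iO)^2\mid D\right]\le\left(\frac{g^2\operatorname{tr}D^2}k\right)^{j-1}\prod_{s<j-1}\left(1-\frac sk\right).$$

The product is at most $e^{-j/4+O(1)}$, and the remaining direction expands by at most $3g$. By Markov's inequality, after $O(1)$ layers each step multiplies the volume by at most $e^{j(\lambda-1/11)}$, except with negligible probability.

Let $s_j$ be the $j$th largest singular value of $J_{1\ell}$. Then $\operatorname{vol}(J_{1\ell}E)$ is at least $s_j^j$ times the size of a $j\times j$ Gaussian determinant, which exceeds $1$ whp. Also $\operatorname{vol}E\le k^j$ whp. Hence whp $s_j\le Ck\,e^{(\lambda-1/11)\ell}$.

Take $\ell=\lceil\kappa L\rceil$ with $\kappa$ a small constant. The second derivative of $z^1\mapsto z^\ell$ is everywhere at most $C^\ell$. So on a cube the Jacobian varies by at most $e^{-\Lambda/5}\le e^{(\lambda-1/12)\ell}$. On each cube, let $V$ be spanned by the right singular vectors of index at least $j$ at the center. Put $\delta=e^{-\Lambda+\kappa L/24}$. Whp the displacement $\delta P_V\xi$ moves $z^\ell$ by at most

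$$3k\delta\, e^{(\lambda-1/12)\ell}\le e^{-\lambda(L-\ell)-\kappa L/25}.$$

Apply Lemma 1 and Markov's inequality. ∎

We need two elementary facts.

**(F1)** Let $Z$ be Gaussian with variance at least $c$, and let $\psi$ be $\sigma$ or $\sigma'$. Then for all $a$, $\Pr[|Z|\le\ln k,\ |\psi(Z)-a|\le\epsilon]\le Ck^2\sqrt\epsilon$. This holds because $\sigma'=1-\sigma^2\ge k^{-2}$ on this range.

**(F2)** Let $X\sim N(0,g^2/k)$, and let $P$ be a polynomial of degree $s\le k^4$ with leading coefficient $a$. Then whp $|P(X)|\ge|a|k^{-5s}$. This holds because whp $X$ is at distance at least $k^{-5}$ from every root.

The next lemma is where the contributions of different layers add up. Assume $1\le p\le L-2$ and $L\le k^{1/7}$, and put

$$t=\lfloor k/\ln^2k\rfloor,\qquad r=\lfloor pk/2t\rfloor,\qquad k'=\lfloor0.9k\rfloor,\qquad d=trk'\ge pk^2/3 .$$

Draw $t$ inputs. The *history* consists of $A$, these inputs, their vectors $z^1,\dots,z^{p+2}$, the weights $B_{p+2},\dots,B_L$, and $k\times r$ matrices $E_1,\dots,E_t$. The $E_i$ may be chosen from the rest of the history and independent randomness. Let $J_i$ be the Jacobian $J_{1,p+2}$ at the $i$th input. Let $\Omega\in\mathbb R^d$ list the first $k'$ rows of all the matrices $J_i^TE_i$.

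**Lemma 9:** Suppose $\operatorname{vol}E_i\ge e^{-\eta\Lambda r}$ for all $i$. There is an event $\mathcal E$ of probability $1-o(1)$ such that, for every Borel set $S$,

$$\Pr[\mathcal E,\ \Omega\in S\mid\text{history}]\le\left(e^{\eta\Lambda}k^{Cp}\right)^d\operatorname{Leb}(S).$$

*Proof:* We bound a Jacobian determinant at one special point and transfer the bound to random points. A qualitative argument of this kind is used for quantum circuits in [hfkey22].

*Step 1: conditioning.* Let $S_j$ be the $k\times t$ matrix whose columns are the vectors $\sigma(z^j)$. Whp the inputs have pairwise cosines $O(k^{-1/3})$. By the argument for Lemma 5(b), so do the columns of every $S_j$.

Given the preceding layer, the rows of $S_j$ are independent and identically distributed, with squared norm at most $t$. Expand their second moment matrix in Hermite polynomials. Every term is positive semidefinite. The terms of degree at least 5 together have diagonal entries at least $c$ and other entries $O(k^{-5/3})$. So the matrix is at least $cI$.

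The matrix Chernoff bound [tro12] says that the sum of the outer products of $s$ such rows is at least $csI/2$, except with probability $te^{-cs/8t}$. Hence whp the last $k-k'$ rows of every $S_j$ have least singular value at least $c\sqrt k$. The matrix of inputs is also well conditioned whp, since $t\ll n$. It follows that each of the $tk$ coordinates in a layer is Gaussian with variance at least $c$, given the others and the earlier layers.

Given the history, $B_j=B_j^0+\tilde B_j$ for $j\le p+1$. Here $B_j^0$ is fixed, and the $\tilde B_j$ are independent isotropic Gaussians on the spaces $\{B:BS_j=0\}$. All the $D_j$ are fixed. So $\Omega$ is a polynomial of degree $p+1$ in $\tilde B$. Its top homogeneous part $\Omega^*$ is obtained by setting $B^0=0$.

*Step 2: a special point.* By Step 1 there are $k'\times k$ matrices $\Pi_j=(I\ \ *)$ of norm at most $k^C$ with $\Pi_jS_j=0$. Let $\iota$ embed $\mathbb R^{k'}$ as the first $k'$ coordinates, so that $\Pi_j\iota=I$.

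Choose a $k\times r$ matrix $R$ of norm at most $k^C$ with $|\det E_i^TR|\ge k^{-Cr}\operatorname{vol}E_i$ for all $i$. A Gaussian matrix does this with positive probability. Let $R'$ be the $k\times k'$ matrix whose $a$th column is column $a\bmod r$ of $R$. Consider

$$\tilde B_j=\iota U_j\Pi_j\quad(j\le p),\qquad \tilde B_{p+1}=R'\Pi_{p+1},$$

and let $B^*$ be the point where every $U_j=I$.

Write $D_{ji}$ for $D_j$ at input $i$, restricted to the first $k'$ coordinates. Up to transposition, the $i$th block of $\Omega^*$ is

$$E_i^TR'\,D_{p+1,i}\,U_p\,D_{pi}\cdots U_1D_{1i}.$$

Multiply it on the left by $(E_i^TR)^{-1}$. At $B^*$, the variable $U_j(a',a)$ then affects only the entry in column $a$ and row $s=a'\bmod r$. The derivative of that entry is

$$\prod_{l>j}D_{li}(a')\prod_{l\le j}D_{li}(a). \tag{6}$$

For each pair $(a,s)$, select $t$ pairs $(j,a')$ with $j\le p$, $a'\equiv s\pmod r$ and $a'\ne a$. This is possible because $p(\lfloor k'/r\rfloor-1)\ge t$. We have now selected $d$ directions in the space of $\tilde B$, each of norm at most $k^C$. Along them, the Jacobian determinant of $\Omega^*$ at $B^*$ is

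$$\pm\prod_i(\det E_i^TR)^{k'}\prod_{a,s}\mathcal D_{as},$$

where $\mathcal D_{as}$ is the $t\times t$ determinant with entries (6).

*Step 3: the determinants $\mathcal D_{as}$.* Regard the numbers $D_{li}(\cdot)$ as variables. Different rows of $\mathcal D_{as}$ use disjoint variables, and the monomials within a row are distinct. So $\mathcal D_{as}$ is multilinear and homogeneous of degree $t$ in the variables of each layer. Its diagonal monomial $m_1\cdots m_{p+1}$ has coefficient $1$, where $m_l$ collects the variables of layer $l$.

Reveal the layers in order, and track the coefficient of the unrevealed part of this monomial. Within layer $l$, first reveal the variables outside $m_l$. By homogeneity the tracked coefficient does not change. Then reveal the variables of $m_l$ one at a time. Each multiplies the coefficient by its own value minus a number already known.

By Step 1 and (F1), each such factor has size at least $k^{-C}$, except with probability $k^{-5}$. There are at most $k^4$ factors over all $(a,s)$. So whp $|\mathcal D_{as}|\ge k^{-Ctp}$ for all $(a,s)$.

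*Step 4: transfer.* Let $\mathcal J(\tilde B)$ be the Jacobian determinant of $\Omega$ along the selected directions. It has degree $dp\le k^4$, and its top part is the corresponding determinant for $\Omega^*$. Condition on the component of $\tilde B$ orthogonal to $B^*$, and apply (F2) along $B^*$. Since $|B^*|\le k^C$, whp

$$|\mathcal J|\ge\left(e^{-\eta\Lambda}k^{-Cp}\right)^d.$$

Let $\mathcal E$ be the event that this bound and those of Step 1 hold.

Now condition instead on the component of $\tilde B$ orthogonal to the $d$ selected directions. The coordinates along these directions have density at most $k^{Cd}$. By Bézout's theorem, each value of $\Omega$ has at most $(p+1)^d$ preimages with $\mathcal J\ne0$. The change of variables formula gives the result. ∎

**Theorem 10:** Let $n\ge k$ and $\ln k\ll L\le k^{1/7}$. With $m=o(k^2L^2/\log k)$ examples of a random sigmoid net, the error of every algorithm tends to $1/2$ in probability.

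*Proof:* Let $f'$ share $A$ with $f$, and redraw all other weights. Fix $\epsilon>0$. We find a set $\mathcal G$ of probability $1-o(1)$ such that

$$\Pr\left[f,f'\in\mathcal G,\ |\mathbb E_xff'|>\epsilon\right]\le\exp\left(-c_\epsilon k^2L^2/\ln k\right). \tag{7}$$

Choose $M\to\infty$ with $m\ll M\ll k^2L^2/\log k$, and take $\mathcal T=\{f\in\mathcal G\}$. The probability in Lemma 4 is then at most $(\frac{1+\epsilon}2)^M+2^{-\omega(M)}$, which proves the theorem.

Let $p=\lfloor\kappa L/\ln k\rfloor$, where $\kappa$ and $\eta$ are small constants chosen below. Run the following experiment on $f$. Draw $t$ inputs. For each, draw $r$ independent vectors $b$ from $\nu_y$ at layer $p+2$, and take the vectors $e^{-\Lambda}b$ as the columns of $E_i$.

Call a column *defective* if its norm exceeds $e^{\eta\Lambda}$, or if it lies within $e^{-\eta\Lambda}$ of the span of the earlier columns. Replace each defective column, as it arises, by a unit vector orthogonal to that span. Then Lemma 9 applies. Since $rL\le k^{2/7}\ln k$, Lemma 6 shows that the expected fraction of defective columns is $o(1)$.

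Let $\mathcal G$ consist of the nets with these properties:

- all weight matrices have norm at most $3g$;
- the conclusions of Lemmas 7 and 8 and of (5) hold, with $\ell=p+2$ and the $\delta$ of Lemma 8;
- given the net, $\mathcal E$ has probability $1-o(1)$ and the expected fraction of defective columns is $o(1)$.

Let $V$ be the field that Lemma 8 provides for $f'$. Call a column $e$ of $E_i$ *aligned* if

$$|P_{V(z_i^1)}J_i^Te|\le\tau:=Le^{-c_0\Lambda}.$$

Suppose the event in (7) occurs. By (5) and Lemma 8, $\mathbb E_xff'=\mathbb E[\mu_V(z)h'(z)]+o(1)$, where $\mu_V$ is formed from $f$. So $\mathbb E\mu_V^2\ge\epsilon^2/2$. By Lemma 7, the expected fraction of aligned columns is at least $\epsilon^2/4$.

Let $\mathcal A$ be the event that $f,f'\in\mathcal G$, that $\mathcal E$ holds, and that at least a fraction $\epsilon^2/8$ of the columns are aligned. Given the event in (7), $\mathcal A$ has probability at least $\epsilon^2/10$. It therefore suffices to bound $\Pr[\mathcal A]$.

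Condition on $f'$ and the history, which fixes the subspaces $V(z_i^1)$. Given $A$, the net $f'$ is independent of the experiment, so Lemma 9 still applies. On $\mathcal A$, every $J_i^Te$ has norm at most $e^{2\eta\Lambda}$. If $e$ is aligned, the first $k'$ coordinates of $J_i^Te$ lie within $\tau$ of a fixed subspace of codimension at least $k'-k/2\ge k/3$. So $\Omega$ lies in a fixed set of volume at most $2^{tr}(2e^{2\eta\Lambda})^d\,\tau^{\epsilon^2d/24}$. Lemma 9 gives

$$\Pr[\mathcal A]\le\exp\left(d\left[3\eta\Lambda+C\kappa L-\epsilon^2c_0\Lambda/24+o(L)\right]\right).$$

Choose $\eta$ and $\kappa$ small in terms of $\epsilon$. Since $d\ge pk^2/3$, this proves (7). ∎

### Sigmoid nets with a wide input

From now on fields are constant subspaces. We assume $n\gg k$, so whp the singular values of $A$ lie in $[g/2,2g]$.

**Lemma 11:** Fix $0<\eta<1/4$ and put $\delta=e^{-(1-\eta)\Lambda}$. Whp, every subspace $V$ satisfies

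$$\mathbb E\,\mu_V(z)^2\le\frac{\operatorname{codim}V}k+\eta.$$

*Proof:* Use Lemmas 6 and 7 with $\ell=2$ and $r=1$. Put $\hat b=b/|b|$, $\hat\omega=D_1B_1^T\hat b$ and $\tau=e^{-\eta\Lambda/3}$. Whp $|b|\ge e^{(1-\eta/3)\Lambda}$, so

$$\mathbb E\mu_V^2\le\Pr[|P_V\hat\omega|\le\tau]+o(1).$$

Draw $k-1$ independent copies $(z_i,\hat b_i,\hat\omega_i)$ from the same net. We claim that whp the $\hat\omega_i$ span volume at least $k^{-Ck}$.

Form the matrix with rows $\sigma(z_i)$, or the one with rows $\sigma'(z_i)$, and delete any one column. Whp all the resulting square matrices have least singular value at least $k^{-C}$. To see this, bound the distance from each row to the span of the others by (F1), conditioning on all coordinates except one where a unit normal to that span is largest.

Let $u$ be a unit vector orthogonal to all the $\sigma(z_i)$. The singular value bound forces $|u_a|\ge k^{-C}$ for every $a$. Choose a unit vector $e$ with $|e\cdot\hat b_i|\ge k^{-2}$ for all $i$; a random one does this with positive probability.

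The $\hat b_i$ depend on $B_1$ only through the vectors $B_1\sigma(z_i)$. So $B_1=B^0+Xeu^T$, where $X\sim N(0,g^2/k)$ is independent of $B^0$, the $z_i$ and the $\hat b_i$. The minor of $(\hat\omega_i)$ on the first $k-1$ coordinates is a polynomial in $X$ with leading coefficient

$$\prod_i(e\cdot\hat b_i)\ \prod_{a<k}u_a\ \det\big(\sigma'(z_{ia})\big)_{i,a<k}.$$

The claim follows from (F2).

Fix a net for which the claim holds with conditional probability $1-o(1)$. Suppose $V$ has codimension $j$ and $\Pr[|P_V\hat\omega|\le\tau]>j/k+\eta/2$. Then whp at least $j+\eta k/4$ of the $\hat\omega_i$ lie within $\tau$ of the $j$-dimensional space $V^\perp$. This bounds the volume by $k^{Ck}\tau^{\eta k/4}$, which contradicts the claim because $L\gg\ln k$. ∎

**Theorem 12:** Let $n\gg k$, $\ln k\ll L\le k^{O(1)}$ and $M=\lfloor\lambda nkL/\ln2\rfloor$. Fix $\eta>0$. With $m\le(1-\eta)M$ examples of a random sigmoid net, the error of every algorithm tends to $1/2$ in probability. If $n\gg kL$, then $M\sim\lambda WL/\ln2$, and with $m\ge(1+\eta)M$ examples the Gibbs error tends to $0$.

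*Proof:* When $n\gg kL$, Theorem 2 gives $H(2M)\le(1+o(1))M$. It remains to check the hypothesis of Lemma 4, with $A$ redrawn as $A'$. Let $\eta$ be small, and take $\delta$ as in Lemma 11. Attach an independent $\xi_i$ to each example, and define

$$T_V(z,\xi)=\frac2{1+(1-\eta)\,h(z)\,\mu_V(z+\delta P_V\xi)}\in[1,2/\eta].$$

Replacing $z$ by $z-\delta P_V\xi$ changes the law of $(z,\xi)$ by $o(1)$. After this replacement, the factor $h$ has conditional mean $\mu_V(z)$ given $z$. Cross entropy is at least entropy, so

$$\mathbb E\log T_V\ge\mathbb E H_2\left(\tfrac{1+\mu_V}2\right)-o(1)\ge1-\mathbb E\mu_V^2-o(1).$$

Let $\mathcal N$ be a family of $e^{O(k^2\Lambda)}=e^{o(M)}$ subspaces such that every projection is within $e^{-2\Lambda}$ of the projection on a member of the same dimension. Let $\mathcal T$ be the event that:

- the singular values of $A$ lie in $[g/2,2g]$, and the conclusion of Lemma 11 holds;
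- for all but $o(1)$ of the inputs, $h$ is constant within distance $e^{-1.5\Lambda}$ of $z$;
- $\sum_{i\le M}\log T_V(z_i,\xi_i)\ge M(1-\operatorname{codim}V/k-3\eta)$ for all $V\in\mathcal N$.

By Lemmas 1 and 11 and Hoeffding's inequality, $\mathcal T$ holds whp.

Fix a net with the first two properties, and fix $A'$. Put $R=AP_{\ker A'}$ and $\delta_1=e^{-(1-2\eta)\Lambda}$. Let $V$ be spanned by the left singular vectors of $R$ with singular value above $\delta_1$, and let $j=\operatorname{codim}V$.

Given $A'x$, the vector $z$ is Gaussian with covariance $RR^T$. Since $\delta\sqrt k\ll\delta_1$, the same replacement changes even the law of $(A'x,z,\xi)$ by only $o(1)$. Therefore

$$\mathbb E\left[1_{f(x)=f'(x)}\,T_V\right]=\mathbb E\,\frac{1+f'(x)\mu_V(z)}{1+(1-\eta)f'(x)\mu_V(z)}+o(1)\le1+\eta+o(1).$$

Replacing $V$ by its neighbor in $\mathcal N$ changes $T_V$ by $o(1)$ in mean. This follows from the second property and (5), applied with $\sqrt2\,\delta$. Markov's inequality for the product over the examples now gives

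$$\Pr[\mathcal T,\text{ all }M\text{ labels agree}\mid\text{weights}]\le(1+2\eta)^M\,2^{-M(1-j/k-3\eta)}.$$

If the codimension is $j$, some $j$-dimensional $U\in\mathcal N$ has $\|P_UR\|\le2\delta_1$. Given $A'$, the matrix $R$ is a $k\times(n-k)$ Gaussian matrix with entries of variance $g^2/n$. So this event has probability at most

$$|\mathcal N|\,(C\delta_1)^{j(n-k)}\le2^{-(1-2\eta)Mj/k+o(M)}.$$

Multiplying the last two bounds and summing over $j$ gives at most $2^{-(1-9\eta)M}$. ∎

**Corollary 13:** Let $n\ge k$ and $\ln k\ll L\le k^{1/7}$. With $o(WL/\log k)$ examples of a random sigmoid net, the error of every algorithm tends to $1/2$ in probability. Moreover, fix $\epsilon>0$, and suppose a class of functions contains, with probability at least $\epsilon$, a function of error at most $1/2-\epsilon$. Then the class has VC dimension $\Omega(WL/\log k)$.

*Proof:* Use Theorem 10 when $n\le kL$ and Theorem 12 otherwise. If the VC dimension were $o(WL/\log k)$ along a subsequence, minimizing the training error over the class would contradict the first statement. ∎

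In particular, the large VC dimension of deep sigmoid nets cannot be removed by discarding any set of weights of probability at most $0.99$.

### Threshold nets

**Theorem 14:** Let $n\gg k^2$, $L\le k$ and $L-\log\ln k\to\infty$. Fix $\eta>0$. With $m\le(1-\eta)W\log k$ examples of a random threshold net, the error of every algorithm tends to $1/2$ in probability. With $m\ge(1+\eta)W\log k$ examples, the Gibbs error tends to $0$.

*Proof:* Let $M=\lfloor nk\log k\rfloor\sim W\log k$. By Theorem 3(a), it suffices to check the hypothesis of Lemma 4 with $A$ redrawn as $A'$. Rescale so that $g=1$, take $\eta<1/2$, and regard $h$ as a function on $\{\pm1\}^k$.

Take two sign vectors that are neither equal nor opposite. Their relative distance $u$ evolves as $\operatorname{Bin}(k,\varphi(u))/k$, with $\varphi$ as in (3). By symmetry assume $u\le1/2$. Except with probability $e^{-\Omega(\sqrt k)}$, the new distance is within any fixed factor of $\varphi(u)$, and in particular exceeds $\sqrt u/2$. So $u$ reaches a constant in $\log\ln k+O(1)$ layers. It then converges to $1/2$, the attracting fixed point of $\varphi$. Hence the values of $h$ at any four vectors, no two equal or opposite, are asymptotically independent fair signs.

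Let $S$ be the spectral sample of $h$, the random set with law $\hat h(S)^2$ [bks99]. Let $\epsilon_a=-1$ if $a\in S$ and $\epsilon_a=1$ otherwise. For $a\ne a'$ we have $\mathbb E\epsilon_a\epsilon_{a'}=\mathbb E_s\,h(s)h(s^{aa'})$, where $s^{aa'}$ is $s$ with those two signs flipped. By the preceding paragraph, the square of this quantity has mean $o(1)$ over $h$. So whp $\sum_{a,a'}|\mathbb E\epsilon_a\epsilon_{a'}|=o(k^2)$. By Chebyshev's inequality, uniformly over all sets $F$ of at least $\eta k$ units,

$$\Pr_S[\,|S\cap F|\le\eta k/4\,]=o(1). \tag{8}$$

Let $\mathcal T$ be the event that (8) holds and that $AA^T-I$ has Frobenius norm $o(1)$. It holds whp because $n\gg k^2$. On $\mathcal T$ we may alter the Gaussian law of $x$ on the row space of $A$ so that $z=Ax$ is standard. This costs $o(1)$ in total variation and changes the covariance by $o(1)$ in norm.

Put $\delta=k^{-1+\eta}$. Let $F$ be the set of rows of $A$ whose angle with every row of $A'$ has sine above $\delta$. Given $A'$, the rows of $A$ are independent, so

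$$\Pr[\,|F|<\eta k\,]\le2^k\left(k(C\delta)^{n-1}\right)^{(1-\eta)k}\le2^{-(1-3\eta)M}.$$

Suppose $|F|\ge\eta k$, and put $\tau=k^{-1+\eta/3}$. For each $a\in F$ with $|z_a|\le\tau$, redraw the sign of $z_a$, keeping the component of $x$ in $\ker A$ fixed. Each such step preserves the law of $x$.

Let $\rho_{ia}$ be the correlation of $(A'x)_i$ with $z_a$. Then $\sum_a\rho_{ia}^2\le1$, and $\sqrt{1-\rho_{ia}^2}\ge\delta/2$ for $a\in F$. For each $i$, at most one $a$ has $\rho_{ia}^2>1/2$. So the probability that any sign of $A'x$ changes is at most

$$\tau^2\sum_i\sum_{a\in F}\frac{|\rho_{ia}|}{\sqrt{1-\rho_{ia}^2}}\le\tau^2k\left(\frac2\delta+\sqrt{2k}\right)=o(1).$$

Let $\bar f$ be the average of $f$ over the redrawn signs. Then $|\mathbb E_xff'|\le\|\bar f\|_2+o(1)$. With $\beta=\Pr[|z_a|\le\tau]$, we have $\|\bar f\|_2^2=\mathbb E(1-\beta)^{|S\cap F|}$. This is $o(1)$ by (8), because $\beta k\to\infty$. The probability in Lemma 4 is therefore at most $(\frac12+o(1))^M+2^{-(1-3\eta)M}$. ∎

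## CONCLUSION

For the random nets studied here, the sample size is governed by the number of weights times the number of bits to which each weight matters. That number is about $\lambda L/\ln2$ for deep sigmoid nets and $\log k$ for deep threshold nets. Neither factor is an artifact of worst case analysis. Both appear for Gaussian inputs and independent Gaussian weights, and no algorithm can avoid them.

Several gaps remain. For sigmoid layers of equal width our bounds differ by a factor of $\log k$, and we need $L\le k^{1/7}$. We conjecture a sharp transition at the value $M^*$ of Theorem 2. For threshold nets we have counted only the first layer, and we do not know whether the later layers add up in the same way. We have not treated nonzero thresholds, other input distributions, or gain at most one. Our sufficient sample sizes come with no efficient learning algorithm.
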